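# Optimal Kashin Frames for Private Vector Quantization via Three Hadamard Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Private vector quantizers such as SQKR and SSTQ have error proportional to the squared Kashin level of a tight frame. Haar-random frames have constant level but take quadratic time to apply. The partial Hadamard frames used in practice are fast, but their level grows with the dimension. We prove that three Hadamard transforms, separated by two layers of random signs, remove this trade-off. Their product satisfies an uncertainty principle for all coordinate sets up to a constant fraction of the dimension, which no product of two Walsh–Hadamard transforms does. Randomly chosen columns of the product attain the optimal Kashin level at every redundancy, up to an absolute constant. We also show that a larger constant number of randomized Hadamard transforms has the subgaussian tails of a Haar rotation outside one rare event. Subsampling it gives Johnson–Lindenstrauss maps and restricted isometries with as few rows as a Gaussian matrix, up to constants, at all parameters. Finally, we obtain an exactly unbiased version of SSTQ with order-optimal error for $\epsilon\le1$ and $O(d\log d)$ expected encoding time.

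## 1 Introduction and Motivation

A Kashin representation writes a unit vector in $\mathbb R^d$ using $N=O(d)$ coefficients, each at most $K/\sqrt N$ in magnitude. A client can then randomize and transmit one coefficient. This is the basis of SQKR [2] and of the SSTQ mechanism of Javanmard, Woodruff and Mirrokni [1]. Under $\epsilon$-local differential privacy (LDP) with $\epsilon\le1$, the error is of order $dK^2/\epsilon^2$. It is optimal exactly when the *level* $K$ is bounded.

Existing frames fall into three groups. Dense random frames have bounded level [3, 4], with the best possible dependence on the redundancy $N/d$ [5]. They need $\Theta(d^2)$ time and memory, which is prohibitive for model gradients.

A second group combines smaller dense blocks. Tensor products of blocks of size $d^\gamma$ can be applied in time $O(d^{1+\gamma})$, but their parameters deteriorate as $\gamma\to0$ [6].

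A third group selects columns of a Fourier or Hadamard matrix. These frames take $O(d\log d)$ time and have polylogarithmic level [7, 8]. For this reason, [1] keeps $K$ explicit in its bounds, while its experiments use a partial Hadamard frame with a constant value of $K$.

We show that a transform already in common use has both properties. It is the product of three randomized Hadamard transforms, a standard heuristic substitute for a random rotation [9].

**Table 1.** Frames of bounded redundancy in $\mathbb R^d$.

| Frame | Kashin level | Multiplication time |
|---|---|---|
| Haar [3, 4] | $O(1)$ | $O(d^2)$ |
| Tensor product [6] | $O_\gamma(1)$ | $O(d^{1+\gamma})$ |
| Partial Hadamard [7, 8] | polylogarithmic, at least $c\sqrt{\log d}$ | $O(d\log d)$ |
| **Three transforms** | $O(1)$ | $O(d\log d)$ |

### 1.1 Our Contributions

- **An uncertainty principle at linear sparsity.** For $W=HD_2HD_1H$, with high probability every $\delta n\times\delta n$ submatrix has norm $O(\delta^{1/36})$ (Theorem 3.1). The bound has no dependence on $n$. Two transforms do not suffice (Proposition 3.4).

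- **Optimal Kashin frames.** Deleting $m$ random columns of $W$ leaves a frame of level $O(\sqrt{(n/m)\log(en/m)})$, which matches the lower bound for arbitrary frames (Theorem 3.3).

- **Haar-type tails at constant depth.** A constant number of randomized Hadamard transforms has subgaussian bilinear forms outside one rare event (Theorem 4.1). Optimal dimension reduction follows (Corollary 4.2).

- **Fast private quantization.** SSTQ with our frame is exactly unbiased and has order-optimal error for $\epsilon\le1$. It uses a constant expected number of Hadamard transforms per message (Theorem 5.1).

### 1.2 Distinctions from Prior Hadamard-Based Constructions

Products of randomized Hadamard transforms were analyzed by Ailon and Liberty [10] and by Ailon and Rauhut [11]. Our results differ from these and later analyses in three ways.

First, there is no square-root restriction. The optimal bounds in [10, 11] require the sparsity, or the logarithm of the number of points, to be at most about $\sqrt n$. A Kashin frame requires control of sparsity $\Theta(n)$.

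Second, there is no logarithmic loss. The chaining bounds for one random layer [13, 14, 15] reach sparsity $n/\mathrm{polylog}(n)$. Some loss is unavoidable there [8, 16], so a proof must use both sign layers together.

Third, one draw of the signs works for all inputs. Recent work shows that two or three transforms reproduce low-dimensional marginals of a Haar rotation on a fixed input [18, 19]. Such statements do not cover gradients that depend on the frame through earlier rounds of training.

## 2 Related Work and Mathematical Preliminaries

### 2.1 Related Work

**Kashin representations.** Lyubarskii and Vershynin [4] showed that an uncertainty principle gives an iterative algorithm for computing the representation. Kashin quantization with a sign-randomized cosine transform has recently been applied to language models [20].

**Fast dimension reduction.** Jain et al. [12] obtain the optimal embedding dimension in $O(n\log n)$ time under a square-root restriction like those above. Further constructions use randomly permuted orthogonal products [21] and Kac's walk [22]. Our concern is the plain Hadamard product of constant depth.

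**Sources of the techniques.** Lemma B.1 is Maurey's empirical method, used as in [13, 14]. Treating a maximizer as a random variable and charging for the information it carries follows Russo and Zou [23]. Theorem 3.3 uses Mendelson's small-ball method [24]. Section 4 combines the iterated flattening of [10] with the head–tail splitting of Krahmer and Ward [17]. The new step is a martingale decomposition across coefficient magnitudes, whose loss does not grow with the number of magnitudes.

### 2.2 Mathematical Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1 (Flat matrix).** An orthogonal $n\times n$ matrix $H$ is *flat* if $|H_{ij}|\le2/\sqrt n$ for all $i,j$. A *sign layer* is a diagonal matrix of independent uniform signs. Different sign layers are independent.

The normalized Walsh–Hadamard matrix is flat, as are the cosine and Hartley transforms of every order.

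**Definition 2.2 (Kashin level).** A *frame* is a matrix $V\in\mathbb R^{N\times d}$ with $V^\top V=I_d$. Its *level* is the least $K$ such that every $x$ equals $V^\top y$ for some $y$ with $\|y\|_\infty\le K\|x\|_2/\sqrt N$.

By duality, the level is the least $K$ such that

$$\|Vx\|_1\ge\sqrt N\,\|x\|_2/K\quad\text{for all }x.\tag{1}$$

The parameter $K$ of [1] uses a normalization that is larger by the factor $\sqrt{N/d}$.

**Theorem 2.3 ([4, Theorem 3.5]).** Let $\eta,\delta\in(0,1)$. If $\|V^\top z\|_2\le\eta\|z\|_2$ whenever $z$ has at most $\delta N$ nonzero entries, then the level of $V$ is at most $(1-\eta)^{-1}\delta^{-1/2}$.

For an $n\times n$ matrix $W$, define

$$Z_\delta(W)=\max_{|S|,|S'|\le\delta n}\|W_{S',S}\|_{\rm op}.$$

We use three standard inequalities, in which $\sigma$ is a uniform sign vector.

- **Convex concentration [25].** If $F$ is convex and $L$-Lipschitz on Euclidean space, then $F(\sigma)\le\operatorname{med}F(\sigma)+4L\sqrt p$ with probability at least $1-4e^{-p}$. If $F\ge0$, the median is at most $2\mathbb EF(\sigma)$.
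- **Contraction [25].** If each $\phi_i$ is 1-Lipschitz and $\phi_i(0)=0$, then $\mathbb E\sup_{a\in A}\sum_i\sigma_i\phi_i(a_i)\le\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$. With absolute values around both sums, this holds up to a factor 2.
- **Burkholder's inequality [26].** Martingale differences satisfy $\mathbb E(\sum_kd_k)^4\le C\,\mathbb E(\sum_kd_k^2)^2$.

## 3 The Three-Transform Frame

**The construction.** Fix a flat matrix $H$, draw two sign layers, and set

$$W=HD_2HD_1H.$$

The matrix is specified by $2n$ bits. For the transforms listed above, it can be applied in $O(n\log n)$ operations. A further sign layer on either side does not change $Z_\delta$.

**Theoretical guarantees.** The proofs of the next three statements are in Appendix B.

**Theorem 3.1 (Uncertainty principle).** There is an absolute constant $C_0\ge1$ such that, with probability at least $1-e^{-n^{1/5}}$,

$$Z_\delta(W)\le C_0\,\delta^{1/36}\qquad\text{for all }\delta\in(0,1].\tag{2}$$

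Call an orthogonal matrix *good* if it satisfies (2). Put $\delta_*=(2C_0)^{-36}$, so that a good matrix has $Z_{\delta_*}\le1/2$.

**Corollary 3.2 (Kashin splitting).** Let $W$ be good, let $d\le n$ and $N=2n$, and let $V$ consist of the first $d$ columns of

$$\frac1{\sqrt2}\begin{pmatrix}I_n\\ W\end{pmatrix}.$$

Then $\|V^\top z\|_2\le\frac{\sqrt3}{2}\|z\|_2$ whenever $z$ has at most $\delta_*n$ nonzero entries. In particular, $V$ has level at most $C$, and

$$\|x\|_1+\|Wx\|_1\ge c\sqrt n\,\|x\|_2\qquad\text{for all }x\in\mathbb R^n.$$

The exponent in (2) is small, but it is enough to give the optimal level at every redundancy.

**Theorem 3.3 (Optimal level).** Let $1\le m<n$. Let $V\in\mathbb R^{n\times(n-m)}$ be obtained from $W$ by deleting an independent, uniformly random set of $m$ columns. With probability at least $0.98$, the level of $V$ is at most

$$C\min\left\{\sqrt n,\ \sqrt{\frac nm\log\frac{en}m}\right\}.$$

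By the Garnaev–Gluskin theorem [5], every frame of this size has level at least a constant multiple of the same minimum.

Theorem 3.3 also has a compressed sensing form. By (1), a nonzero vector in the range of $V$ has less than half of its $\ell_1$ norm on any set of size $s<n/(4K^2)$. Hence $\ell_1$ minimization recovers all $s$-sparse vectors from $O(s\log(en/s))$ random rows of $W^\top$.

**Proposition 3.4 (Fewer transforms fail).** Let $H$ be the Walsh–Hadamard matrix.

1. Every frame formed from at least $n/\rho$ columns of $H$ has level at least $\sqrt{\log n/\log(4\rho)}$, whatever signs are attached to its rows and columns.
2. For every diagonal sign matrix $D$, we have $Z_\delta(HDH)=1$ whenever $\delta\ge\log8/\log n$.

This obstruction is known and goes back to Bourgain (see [8, 16]). Appendix A recalls the short proof.

**Idea of the proof of Theorem 3.1.** Write $y^\top Wx=v^\top Hu$, where $u=D_1Hx$ and $v=D_2H^\top y$. Sort the entries of $u$ and $v$ by magnitude. Each range of moderate magnitudes contributes a power of $\delta$, but the number of ranges grows with $n$, so these bounds cannot all be summed.

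For large magnitudes, the interaction through the middle transform has a short description. We reveal these descriptions from the largest magnitudes downward, and split the large entries of $u$ and $v$ into predictable parts and remainders. The remainders are almost uncorrelated through $H$. The predictable parts are small because a short description cannot bias many signs.

## 4 Haar-Type Tails at Constant Depth

More layers improve (2) to the Haar rate and extend it from sparse vectors to arbitrary sets. Let

$$U=HD_kHD_{k-1}\cdots HD_1.$$

**Theorem 4.1 (Subgaussian bilinear forms).** Let $H$ be flat and $k\ge141$. There is an event $\mathcal G$, of probability at least $1-46e^{-n^{1/5}}$, such that for all unit vectors $x,y$ and all $t>0$,

$$\Pr\big(|y^\top Ux|>t\ \big|\ \mathcal G\big)\le2e^{-cnt^2}.$$

The event $\mathcal G$ does not depend on $x$ or $y$, and it cannot be omitted. For the Walsh–Hadamard matrix of order $4^r$, the indicator of a self-dual subspace of $\mathbb F_2^{2r}$ is fixed by $U$ with probability at least $2^{-k\sqrt n}$.

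**Corollary 4.2.** Conditionally on $\mathcal G$, the following hold.

1. With probability at least $1-1/n$, we have $Z_\delta(U)\le C\sqrt{\delta\log(e/\delta)}$ for all $\delta\in(0,1]$.
2. For subsets $A,B$ of the unit ball with Gaussian widths $w(A)$ and $w(B)$,
$$\mathbb E\sup_{x\in A,\,y\in B}y^\top Ux\le C\,\frac{w(A)+w(B)+1}{\sqrt n}.$$
3. Let $\Phi$ consist of $m$ uniformly chosen distinct rows of $\sqrt{n/m}\,U$. For each unit vector $x$ and $\beta\in(0,1)$,
$$\Pr\big(\big|\|\Phi x\|_2^2-1\big|>\beta\big)\le Ce^{-c\beta^2m}.$$

By part 3, $O(\beta^{-2}\log P)$ rows preserve the distances among any $P$ points up to a factor $1\pm\beta$. By the net argument of [27], $O(\beta^{-2}s\log(en/s))$ rows give the restricted isometry property of order $s$ with constant $\beta$. There is no restriction on $P$ or $s$. The proofs of Theorem 4.1 and Corollary 4.2 are in Appendix C.

## 5 Fast Private Quantization

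Let $H$ be the Walsh–Hadamard matrix of order $n$, where $d\le n<2d$, and let $V$ be the frame of Corollary 3.2. For a public input radius $R$, put

$$\eta=\frac{\sqrt3}2,\qquad B_0=\frac R{\sqrt{\delta_*n}},\qquad B=\frac{B_0}{1-\eta}.$$

The algorithm of [4] takes $O(\log d)$ iterations to produce an exact representation. An unbiased one suffices here, so we stop at a random time, as in [28]. The remaining steps are the Flat Randomized Response variant of SSTQ [1] with a one-bit codebook.

**Algorithm 1: Client encoding**

1. Draw $r\ge0$ with probability $(1-\eta)\eta^r$, and set $x_0=x$.
2. For $j=0,\dots,r$, let $y_j$ be $Vx_j$ clipped coordinatewise to $[-\eta^jB_0,\eta^jB_0]$, and set $x_{j+1}=x_j-V^\top y_j$.
3. Set $\hat y=y_r/((1-\eta)\eta^r)$, and draw $I$ uniformly from $[N]$.
4. Draw a sign $S$ with mean $\tanh(\epsilon/2)\,\hat y_I/B$. Transmit $(I,S)$.

**Algorithm 2: Server decoding**

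1. Return $\hat x=NB\coth(\epsilon/2)\,S\,V^\top e_I$.

**Theorem 5.1 (Privacy, accuracy and time).** The mechanism is $\epsilon$-LDP: the probability of any message changes by a factor of at most $e^\epsilon$ between inputs. It sends fewer than $\log_2d+3$ bits and takes $O(d\log d)$ expected operations. If $W$ is good, then for all $\|x\|_2\le R$,$$\mathbb E\hat x=x,\qquad\mathbb E\|\hat x-x\|_2^2\le\frac{CdR^2}{\min\{1,\epsilon^2\}}.$$

This error has optimal order for $\epsilon\le1$ [29]. The frame is drawn once, and no further shared randomness is needed. The proof is in Appendix D.

**Conclusion and Limitations.** Three Walsh–Hadamard transforms are necessary and sufficient for a product with sign layers to give a Kashin splitting. Three also give frames of optimal level at every redundancy. Our absolute constants are far too large to guide parameter choices, and we report no experiments. It remains open whether three transforms already satisfy the sharp bound of Corollary 4.2(1), and what the least depth in Theorem 4.1 is.

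## References

[1] A. Javanmard, D. P. Woodruff, V. Mirrokni. SSTQ: Privacy-preserving vector quantization via subsampled stochastic TurboQuant. arXiv:2608.05127, 2026.

[2] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020.

[3] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[4] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

[5] A. Garnaev, E. Gluskin. On widths of the Euclidean ball. Soviet Math. Dokl., 1984.

[6] P. Indyk, S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. RANDOM, 2010.

[7] M. Talagrand. Selecting a proportion of characters. Israel J. Math., 1998.

[8] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. Rev. Mat. Iberoam., 2008.

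[9] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. Practical and optimal LSH for angular distance. NeurIPS, 2015.

[10] N. Ailon, E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. Discrete Comput. Geom., 2009.

[11] N. Ailon, H. Rauhut. Fast and RIP-optimal transforms. Discrete Comput. Geom., 2014.

[12] V. Jain, N. Pillai, A. Sah, M. Sawhney, A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069, 2020.

[13] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.

[14] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

[15] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math., 2014.

[16] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. FOCS, 2019.

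[17] F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. SIAM J. Math. Anal., 2011.

[18] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.

[19] T. Zilca, G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.

[20] D. Cherniuk, A. Rudikov, B. Kashin, I. Oseledets. Structured transforms for low-overhead quantization of language models. arXiv:2609.11687, 2026.

[21] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

[22] N. Pillai, A. Smith, V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

[23] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

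[24] S. Mendelson. Learning without concentration. J. ACM, 2015.

[25] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[26] D. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.

[27] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[28] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[29] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[30] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

## Appendix A. Unbounded Level with Fewer Transforms

*Proof of Proposition 3.4.* Identify $[n]$ with $\mathbb F_2^{\log_2n}$. We first show that a set of density at least $1/\rho$ contains a coset of a subspace of size at least $\log n/\log(4\rho)$.

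Suppose that $A$ is a union of cosets of a subspace $L$, with density $a\ge2|L|/n$. Then

$$\sum_{g\notin L}|A\cap(A+g)|=|A|^2-|L||A|\ge|A|^2/2.$$

So for some $g\notin L$, the set $A\cap(A+g)$ has density at least $a^2/2$. It is a union of cosets of a subspace twice as large.

Start from $L=\{0\}$ and repeat. The density remains at least $2(2\rho)^{-|L|}$, so the process can stop only when $|L|(2\rho)^{|L|}>n$. At that point $(4\rho)^{|L|}>n$, as claimed.

The transform $z$ of the indicator of a coset of $L$ has $n/|L|$ nonzero entries. For part 1, take the coset inside the column set. Then $z$ is in the range of the frame and $\|z\|_1\le\sqrt{n/|L|}\,\|z\|_2$, so (1) gives the claim. Signs do not affect the level.

For part 2, take the coset inside a set of density at least $1/2$ on which $D$ is constant. Then $HDHz=\pm z$. ∎

## Appendix B. Proofs for the Three-Transform Frame

In Appendices B and C we use the normalized inner product and norms

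$$[f,g]=\frac1n\sum_if_ig_i,\qquad|f|_p=\Big(\frac1n\sum_i|f_i|^p\Big)^{1/p}.$$

Products of vectors and scalar functions act coordinatewise. Let

$$s_M(a)=\operatorname{sign}(a)(|a|-M)_+,\qquad\Sigma_\theta=\{x:|x|_2\le1,\ |\operatorname{supp}x|\le\theta n\}.$$

Then $Z_\delta(W)=\max_{x,y\in\Sigma_\delta}[y,Wx]$. We use the following elementary facts.

- **(F1)** If $x\in\Sigma_\theta$, then $|x|_1\le\theta^{1/2}$ and $|x|_{4/3}\le\theta^{1/4}$.
- **(F2)** If $|f|_2\le1$, the restriction of $f$ to $\{i:|f_i|>M\}$ lies in $\Sigma_{M^{-2}}$ and has $|\cdot|_1$ norm at most $1/M$.
- **(F3)** For flat $H$, we have $|[f,Hg]|\le2\sqrt n\,|f|_1|g|_1$. For fixed $w$ and uniform signs $\sigma$, each coordinate of $H(\sigma w)$ is subgaussian with variance proxy $4|w|_2^2$.
- **(F4)** If each coordinate of $f$ is subgaussian with variance proxy $\nu^2$, then $\mathbb E|f|_4\le C\nu$ and $\mathbb E|s_Mf|_2\le2\nu e^{-M^2/(4\nu^2)}$.

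### B.1 Compressing Large Coefficients

**Lemma B.1.** Let $H$ be flat, $M\ge1$, and $\theta,\alpha\in(0,1/2]$. Put $\ell=\log(M/(\theta\alpha))$. The set $\{s_M(Hx):x\in\Sigma_\theta\}$ has an $\alpha$-net $\mathcal N$ in $|\cdot|_2$ with

$$\log|\mathcal N|\le\frac{Cn\theta\ell^2}{M^2\alpha^2}.$$

*Proof.* Let $q_0=C_1n\theta\ell/(M\alpha)^2$ for a large constant $C_1$. If $q_0<1$, then $|Hx|_\infty\le2\sqrt{n\theta}\le M$ on $\Sigma_\theta$, and $\mathcal N=\{0\}$ suffices. Otherwise put $q=\lceil q_0\rceil$.

By (F1), each $x\in\Sigma_\theta$ is the mean of a random vector with values in $\{0\}\cup\{\pm n\sqrt\theta\,e_i:i\in[n]\}$. Let $\tilde x$ be the average of $q$ independent copies. By Hoeffding's inequality, each coordinate of $g=H(\tilde x-x)$ is subgaussian with variance proxy

$$\nu^2=\frac{4n\theta}q\le\frac{4M^2\alpha^2}{C_1\ell}.$$

Put $a=Hx$. The difference $|s_M(a_i+g_i)-s_M(a_i)|$ is at most $|g_i|$, and it vanishes unless $|a_i|>M/2$ or $|g_i|>M/2$. The first condition holds on a fraction at most $4/M^2$ of the coordinates. Hence, for large $C_1$,

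$$\mathbb E|s_M(H\tilde x)-s_M(Hx)|_2^2\le\frac{4\nu^2}{M^2}+C\nu^2e^{-M^2/(16\nu^2)}\le\frac{\alpha^2}2+CM^2e^{-C_1\ell/64}\le\alpha^2.$$

The vectors $s_M(H\tilde x)$ therefore form a net. Their number is at most $\binom{2n+q}q\le(e+2en/q)^q\le e^{Cq\ell}$. ∎

### B.2 Moderate Magnitudes

Fix $\delta\in[1/n,\delta_0]$, where $\delta_0$ is a sufficiently small absolute constant. In particular, $n$ is large. Set

$$J=\delta^{-1/9},\qquad\zeta=J^{-1/2}=\delta^{1/18},\qquad h=n^{1/4}.$$

Let $\sigma,\tau$ be the diagonals of $D_1,D_2$. For $x,y\in\Sigma_\delta$, write $u=\sigma Hx$ and $v=\tau H^\top y$, so that $[y,Wx]=[v,Hu]$.

**Lemma B.2.** With probability at least $1-e^{-h}$,

$$\big|[v,Hu]-[s_Mv,Hs_Mu]\big|\le C\sqrt\zeta$$

for all $x,y\in\Sigma_\delta$ and all powers of two $M$ with $1\le M\le\min\{4^J,n^{1/3}\}$.

*Proof.* Let $\psi_{-1}$ be the identity. For $j\ge0$, let $\psi_j=s_{2^j}$ and $\phi_j=\psi_{j-1}-\psi_j$. Each $\phi_j$ is odd, 1-Lipschitz and bounded by $2^j$. The difference in the lemma telescopes to

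$$\sum_{j=0}^{\log_2M}\Big([\psi_{j-1}v,H\phi_ju]+[\phi_jv,H\psi_ju]\Big).\tag{3}$$

For fixed $w$ with $|w|_2\le2$, define

$$F_w(\sigma)=\sup_{x\in\Sigma_\delta}\big|[\sigma\phi_j(Hx),w]\big|.$$

Contraction, (F1), (F3) and (F4) give

$$\mathbb EF_w\le2\,\mathbb E\sup_{x\in\Sigma_\delta}\big|[x,H^\top(\sigma w)]\big|\le C\delta^{1/4}.$$

Moreover, $F_w$ is convex and $(2^{j+1}/\sqrt n)$-Lipschitz.

Take a $\delta^{1/4}$-net $\mathcal N$ of $\{\psi_{j-1}(H^\top y):y\in\Sigma_\delta\}$. Its elements may be assumed to have norm at most 2. Since $j\le2J$, we can arrange that

$$\log|\mathcal N|\le Cn\,4^{-j}\delta^{1/2}J^2.$$

For $j\ge1$ this is Lemma B.1, and for $j=0$ it follows from the volumetric bound for sparse vectors.

Condition on $\tau$, and apply convex concentration to $F_w$ for every $w=H^\top(\tau f)$ with $f\in\mathcal N$. Except with probability $4e^{-2h}$, all $x,y\in\Sigma_\delta$ then satisfy

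$$\big|[\psi_{j-1}v,H\phi_ju]\big|\le C\delta^{1/4}+C2^j\sqrt{\frac{\log|\mathcal N|+2h}n}\le C\delta^{1/4}J+C2^jn^{-3/8}.$$

The second term in (3) obeys the same bound, with the roles of $\sigma$ and $\tau$ exchanged. Summing over the $O(\log n)$ admissible values of $j$ gives failure probability at most $e^{-h}$ and total error at most

$$C\delta^{1/4}J^2+Cn^{-1/24}\le C\delta^{1/36}.\qquad∎$$

### B.3 Proof of Theorem 3.1

We show that $\Pr(Z_\delta(W)>C_0\sqrt\zeta)\le2e^{-h}$ for each $\delta\in[1/n,\delta_0]$. A union bound over multiples of $1/n$ then proves the theorem, because (2) is trivial for $\delta>\delta_0$ once $C_0$ is large.

If $2^J\ge n^{0.3}$, apply Lemma B.2 with $M\in[n^{0.3},2n^{0.3})$. By (F2) and (F3), the remaining term is at most $2n^{-0.1}\le2\sqrt\zeta$. So assume that $2^J<n^{0.3}$.

Let $\mathcal E$ be the event that the conclusion of Lemma B.2 holds and $Z_\delta(W)>C_0\sqrt\zeta$. Suppose for contradiction that $\Pr(\mathcal E)\ge e^{-h}$. **For the rest of this proof, all probabilities and expectations are conditional on $\mathcal E$.** Choose maximizers $x,y\in\Sigma_\delta$ as functions of $(\sigma,\tau)$. We will show that $\mathbb E[v,Hu]\le C\sqrt\zeta$ with $C$ independent of $C_0$.

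**Step 1: Separated ranges of magnitudes.** Let $\lambda=1.01$. For $\xi\in[0,1)$ and integers $t\ge0$, define

$$B_{t-1}=2^{J\lambda^{t+\xi}},\qquad A_t=2^{J\lambda^{t+\xi+\zeta}},\qquad G_t=A_t/B_{t-1}.$$

Call the intervals $(B_{t-1},A_t]$ *gaps*. A given magnitude lies in a gap for a set of $\xi$ of measure at most $\zeta$. We can therefore fix a deterministic $\xi$ for which the entries of $u$ and $v$ in gaps have expected total squared norm at most $2\zeta$.

The sequence $G_t$ increases, and $G_t\ge2^{c\sqrt J\lambda^t}$. Since $J$ is large,

$$B_t\le A_t^{1.01},\qquad2\le G_t\le A_t^{0.01},\qquad\omega:=\sum_{t\ge0}(t+1)G_t^{-1/2}\le\zeta.\tag{4}$$

Both $A_t$ and $B_t$ at least double when $t$ increases by one.

Let $T$ be the least index with $A_T\ge n^{0.3}$. Split $u$ by the magnitude of its entries:

- $u_{-1}$ holds magnitudes at most $B_{-1}$;
- $u_t$ holds magnitudes in $(A_t,B_t]$, for $0\le t<T$;
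- $u_T$ holds magnitudes above $A_T$;
- $u^{\rm gap}$ holds the remaining entries, all of which lie in gaps.

Put $u^\sharp=\sum_{t=0}^Tu_t$, and split $v$ in the same way. By (F2),

$$|u_t|_1\le1/A_t\quad(0\le t\le T),\qquad|u_t|_\infty\le B_t\quad(-1\le t<T).\tag{5}$$

Choose a power of two $M\in[B_{-1},2B_{-1})$. It is admissible in Lemma B.2, and $|s_Mu-u^\sharp|_2\le|u^{\rm gap}|_2+2/G_0$. The same holds for $v$, so

$$\mathbb E[v,Hu]\le\mathbb E[v^\sharp,Hu^\sharp]+C\sqrt\zeta.\tag{6}$$

**Step 2: Short descriptions.** For $0\le t<T$, the vectors $v_{\ge t}=\sum_{r\ge t}v_r$ and $u_{>t}=\sum_{r>t}u_r$ lie in $\Sigma_{A_t^{-2}}$. Apply Lemma B.1 with threshold $B_{t-1}=A_t/G_t$ and precision $1/G_t$. It gives net points $\hat v_t,\hat u_t$ with

$$|s_{B_{t-1}}(H^\top v_{\ge t})-\hat v_t|_2\le1/G_t,\qquad|s_{B_{t-1}}(Hu_{>t})-\hat u_t|_2\le1/G_t.\tag{7}$$

The logarithm of the size of each net is at most $CnA_t^{-4}G_t^4\log^2A_t\le nA_t^{-3}$.

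Let $R_t=(\hat v_t,\hat u_t)$, and let $\mathcal F_t$ be generated by $R_t,\dots,R_{T-1}$. These variables jointly take at most $\exp(4nA_t^{-3})$ values. Note that $\mathcal F_t$ grows as $t$ decreases.

Define the predictable parts and remainders by

$$\bar u_t=\mathbb E(u_t\mid\mathcal F_t)\quad(0\le t<T),\qquad\bar u_T=0,\qquad u'_t=u_t-\bar u_t.$$

Put $\bar u=\sum_t\bar u_t$ and $u'=u^\sharp-\bar u$, and define the same objects for $v$. The bounds (5) also hold for $\bar u_t$, and $|\bar u_t|_2\le1$.

**Step 3: The remainders barely interact.** Group the terms by their smaller index:

$$[v',Hu']=\sum_{t=0}^{T-1}[H^\top v'_{\ge t},u'_t]+\sum_{t=0}^{T-1}[v'_t,Hu'_{>t}]+[v_T,Hu_T].$$

The vectors $\bar v_r$ for $r\ge t$, and $\hat v_t$, are $\mathcal F_t$-measurable. Since $\mathbb E(u'_t\mid\mathcal F_t)=0$, (7) gives

$$\mathbb E[H^\top v'_{\ge t},u'_t]=\mathbb E[H^\top v_{\ge t}-\hat v_t,u'_t]\le B_{t-1}\mathbb E|u'_t|_1+\frac{\mathbb E|u'_t|_2}{G_t}\le\frac4{G_t}.$$

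The second sum is bounded in the same way. The last term is at most $2n^{-0.1}$ by (F3). Thus

$$\mathbb E[v',Hu']\le8\omega+2n^{-0.1}\le C\zeta.\tag{8}$$

**Step 4: The descriptions barely bias the signs.** We claim that

$$\mathbb E[u,\bar u]\le C\zeta.\tag{9}$$

For $t=T-1,\dots,0$, define the disjoint sets

$$E_t=\{i:|\bar u_{t,i}|>B_{t-1}\}\setminus\bigcup_{r>t}E_r.$$

The set $E_t$ is $\mathcal F_t$-measurable, and $|E_t|\le n/(A_tB_{t-1})$ by (5). Hence

$$|\bar u_t-\bar u_t\mathbf 1_{E_t}|_2^2\le\frac{B_{t-1}}{A_t}+B_t^2\sum_{r>t}\frac1{A_rB_{r-1}}\le\frac3{G_t}.$$

The vector $w=\sum_t\bar u_t\mathbf 1_{E_t}$ therefore satisfies $|\bar u-w|_2\le2\omega$. It suffices to bound $\mathbb E[u,w]$.

Reveal information in stages $t=T-1,\dots,0$. At stage $t$, reveal $R_t$, and then reveal the signs $\sigma_i$ for $i\in E_t$ one at a time. Let $b_i$ be the conditional mean of $\sigma_i$ just before it is revealed. Set $b_i=0$ for signs that are never revealed.

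Consider the Shannon entropy of the record through stage $t$, and let $E_{\ge t}=\bigcup_{r\ge t}E_r$. Each value of the record fixes $E_{\ge t}$ and the signs on it. Its probability given $\mathcal E$ is therefore at most $e^h2^{-|E_{\ge t}|}$, so the entropy is at least

$$(\log2)\,\mathbb E|E_{\ge t}|-h.$$

A sign with mean $b$ has entropy at most $\log2-b^2/2$. By the chain rule, the entropy of the record is at most

$$4nA_t^{-3}+\mathbb E\sum_{i\in E_{\ge t}}(\log2-b_i^2/2).$$

Comparing the two bounds gives $\mathbb E\sum_{i\in E_t}b_i^2\le8nA_t^{-3}+2h$. Using (4) and $B_t\le n^{0.303}$ for $t<T$, we obtain

$$\mathbb E|bw|_2^2\le\sum_{t=0}^{T-1}B_t^2\Big(8A_t^{-3}+\frac{2h}n\Big)\le C\big(A_0^{-0.98}+n^{-0.144}\big)\le C\zeta^2.\tag{10}$$

Now let $X=H^\top((\sigma-b)w)$. The weight $w_i$ is known before $\sigma_i$ is revealed, so each coordinate of $X$ is a sum of martingale differences. By flatness, their squares sum to at most $16|w|_2^2$. Burkholder's inequality gives $\mathbb E|X|_4^4\le C\,\mathbb E|w|_2^4$.

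To bound the right side, put $a_t=\mathbb E(|u_t|_2^2\mid\mathcal F_t)$, so that $|w|_2^2\le\sum_ta_t$. For $r\le t$, the variable $a_t$ is $\mathcal F_r$-measurable. Hence

$$\mathbb E\Big(\sum_ta_t\Big)^2\le2\sum_t\mathbb E\Big(a_t\sum_{0\le r\le t}a_r\Big)=2\sum_t\mathbb E\Big(a_t\sum_{0\le r\le t}|u_r|_2^2\Big)\le2.$$

Finally, by (F1),

$$[u,w]=[x,H^\top(\sigma w)]=[x,X]+[Hx,bw]\le\delta^{1/4}|X|_4+|bw|_2.$$

Taking expectations and using (10) proves (9).

**Step 5: The predictable parts are small.** Let $Q^2=\mathbb E|\bar u|_2^2$. Expand $\mathbb E[\bar u,\bar u]$ and $\mathbb E[u-u^{\rm gap},\bar u]$ over pairs of indices.

Their diagonal terms agree, because $\mathbb E[u_t,\bar u_t]=\mathbb E|\bar u_t|_2^2$. By (5), a term with indices $t<r$, in either order, is at most $B_t/A_r\le1/G_r$ in absolute value. The two expressions thus differ by at most $4\omega$. With (9),

$$Q^2\le\mathbb E[u,\bar u]+\sqrt{2\zeta}\,Q+4\omega\le C\zeta+\sqrt{2\zeta}\,Q.$$

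So $Q\le C\sqrt\zeta$. Steps 4 and 5 apply equally to $\bar v$, with $\tau$ in place of $\sigma$.

To finish, use the identity

$$[v^\sharp,Hu^\sharp]=[v',Hu']+[\bar v,Hu^\sharp]+[v^\sharp,H\bar u]-[\bar v,H\bar u].$$

By (8) and Cauchy–Schwarz, its expectation is at most $C\sqrt\zeta$. Then (6) gives $\mathbb EZ_\delta(W)\le C\sqrt\zeta$. For $C_0>C$, this contradicts the definition of $\mathcal E$. ∎

### B.4 Proof of Corollary 3.2

If $z=(z_1,z_2)$ has at most $\delta_*n$ nonzero entries, then

$$\|V^\top z\|_2^2\le\tfrac12\|z_1+W^\top z_2\|_2^2\le\tfrac12\big(1+Z_{\delta_*}(W)\big)\|z\|_2^2\le\tfrac34\|z\|_2^2.$$

Theorem 2.3 bounds the level. The last claim is (1) with $d=n$. ∎

### B.5 Proof of Theorem 3.3

Every frame with $n$ rows has level at most $\sqrt n$, so we may assume that $n$ is large. Put $\mu=m/n$ and $\delta=c_1\mu/\log(e/\mu)$, with $c_1$ small. Let

$$\mathcal T=\{z:|z|_2=1,\ |z|_1\le\sqrt\delta\}.$$

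By (1), it suffices to show that the range of $V$ misses $\mathcal T$. The range consists of the vectors $z$ for which $W^\top z$ vanishes on the deleted indices.

**Step 1: Every such vector is spread by $W^\top$.** Let $M=\delta_*^{-1/2}$ and $\psi(a)=\min\{|a|,M\}$. Suppose that $W$ is good and $z\in\mathcal T$.

The entries of $z$ above $M$ in magnitude form a vector in $\Sigma_{\delta_*}$. The other entries have squared norm at most $M\sqrt\delta\le1/16$. The vector $W^\top z$ also exceeds $M$ on at most $\delta_*n$ coordinates, so its restriction to those coordinates has norm at most $1/2+1/4$. Consequently,

$$\frac1n\sum_i\psi\big((W^\top z)_i\big)\ge\frac7{16M}.\tag{11}$$

**Step 2: Random coordinates detect the spread.** Generate the deleted set by drawing independent uniform indices $i_1,\dots,i_m$ and enlarging their set at random to size $m$. Define

$$Y=\sup_{z\in\mathcal T}\Big|\frac1m\sum_{k=1}^m\psi\big((W^\top z)_{i_k}\big)-\frac1n\sum_i\psi\big((W^\top z)_i\big)\Big|.$$

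Let $g=\sum_k\varepsilon_ke_{i_k}$ with fresh uniform signs, so that $\mathbb E|g|_2^2=\mu$. Symmetrization and contraction give

$$\mathbb EY\le\frac4\mu\,\mathbb E\sup_{z\in\mathcal T}|[z,Wg]|.$$

For any $L>0$, the supremum is at most $L\sqrt\delta+|s_L(Wg)|_2$. Given $g$ and $D_1$, the coordinates of $Wg$ are subgaussian with variance proxy $\nu^2=4|g|_2^2$. Taking $L=\nu\sqrt{2\log(1/\delta)}$ in (F4) yields

$$\mathbb EY\le C\sqrt{\delta\log(e/\delta)/\mu}.$$

For small $c_1$, Markov's inequality gives $Y<7/(16M)$ with probability at least $0.99$. Also, $W$ is good with probability at least $0.99$. On both events, (11) shows that $W^\top z$ is nonzero at some deleted index for every $z\in\mathcal T$. ∎

## Appendix C. Proofs for Constant Depth

### C.1 Proof of Theorem 4.1

Extra layers act on $y$ independently of the others, so it suffices to treat $k=141$. Write $U=HA_2^\top DA_1$, where

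$$A_1=HD\,(W_{23}D)\cdots(W_1D),\qquad A_2=H^\top D\,(W_{24}^\top D)\cdots(W_{46}^\top D).$$

Each $D$ denotes a different sign layer, and the $W_j$ are independent copies of $W$. Let $\mathcal G$ be the event that all $W_j$ are good. Their transposes are then good as well. Fix such matrices, leaving the displayed sign layers random.

Normalize $|x|_2=|y|_2=1$. Let $p\ge1$ and $\kappa=p/n$. We show that $|[y,Ux]|\le C\sqrt\kappa$ except with probability $Ce^{-p}$, which proves the theorem after adjusting constants. This is trivial unless $\kappa$ is below a small absolute constant. Put $\Lambda=\log(1/\kappa)$.

**Step 1: One good block.** The quantity $d_M(z)=|s_Mz|_2$ is the distance from $z$ to the cube $[-M,M]^n$. Let $|z|_2=1$ and $M\ge1$, and write $z=f+g$ with $g=s_Mz$.

The support of $g$ has density at most $M^{-2}$, and so does the set where $WDg$ exceeds $M$ in magnitude. For a good $W$, (2) gives

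$$d_M(WDg)\le C_0M^{-1/18}d_M(z).$$

Each coordinate of $WDf$ is subgaussian with variance proxy $M^2$. So $\mathbb Ed_{\Lambda M}(WDf)\le2M\sqrt\kappa$ by (F4). This distance is a convex, $(M/\sqrt n)$-Lipschitz function of the signs. Except with probability $4e^{-p}$, it follows that

$$d_{2\Lambda M}(WDz)\le CM\sqrt\kappa+C_0M^{-1/18}d_M(z).\tag{12}$$

**Step 2: Iteration.** Apply (12) 23 times, with thresholds $M_r=(2\Lambda)^r\kappa^{-1/5}$. For small $\kappa$, all of $M_0,\dots,M_{23}$ are at most $M_*=\kappa^{-1/4}$. Each application multiplies the bound on the distance by at most $C_0\kappa^{1/90}$ and adds at most $C\kappa^{1/4}$. Since $23/90>1/4$, the resulting vector $z$ satisfies $d_{M_*}(z)\le C\kappa^{1/4}$.

Let $f_0$ be $z$ clipped at $M_*$. By (F3) and (F4), $HDf_0$ lies in the convex set $\{f:|f|_4\le C\}$ with probability greater than $1/2$. By convex concentration, its distance from this set is at most $4M_*\sqrt\kappa=4\kappa^{1/4}$, except with probability $4e^{-p}$.

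Thus, except with probability $Ce^{-p}$,

$$A_1x=f+g,\qquad|f|_4\le C,\qquad|f|_\infty\le\kappa^{-1/4},\qquad|g|_2\le C\kappa^{1/4}.$$

The bound on $|f|_\infty$ is obtained by moving the larger entries into $g$, which adds at most $|f|_4^2\kappa^{1/4}$ to its norm. The same argument gives a decomposition $A_2H^\top y=f'+g'$ with the same bounds.

**Step 3: The middle layer.** Let $\sigma$ be the diagonal of the middle sign layer. Then

$$[y,Ux]=[\sigma,\ ff'+fg'+gf']+[\sigma,gg'].$$

The second term is at most $|g|_2|g'|_2\le C\sqrt\kappa$ in absolute value. Also $|ff'+fg'+gf'|_2\le C$. By Hoeffding's inequality, the first term is at most $C\sqrt\kappa$ in absolute value, except with probability $2e^{-p}$. ∎

### C.2 Proof of Corollary 4.2

**Part 1.** Take a $1/4$-net of the unit sphere on each support of size $s$. There are at most $(9en/s)^s$ points in total. The quantity $Z_{s/n}(U)$ is at most twice the maximum of $|y^\top Ux|$ over pairs of them. Apply Theorem 4.1 and take a union bound over these pairs and over $s$.

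**Part 2.** We have

$$y^\top Ux-y'^\top Ux'=(y-y')^\top Ux+y'^\top U(x-x').$$

So the increments have subgaussian norm at most $Cn^{-1/2}\|(x,y)-(x',y')\|_2$. Talagrand's comparison theorem [25] states that a process with increments of subgaussian norm at most $L\|a-a'\|_2$ on a set $\mathcal A$ has expected oscillation at most $CLw(\mathcal A)$. Apply it to $A\times B$, and bound the value at one point by Theorem 4.1.

**Part 3.** Let $|x|_2=1$, $z=Ux$ and $1\le p\le m$. Write $z_1^*\ge z_2^*\ge\cdots$ for the ordered magnitudes of $z$. The nets of part 1 show that, except with probability $Ce^{-p}$,

$$\sum_{i\le s}(z_i^*)^2\le C\big(s\log(en/s)+p\big)\qquad\text{for all }s.$$

Let $s_0$ be the largest integer in $\{0,\dots,n\}$ with $s_0\log(en/s_0)\le p$. Let $g$ hold the $s_0$ largest entries of $z$, and put $f=z-g$. Then $\sum_ig_i^2\le Cp$.

For $s>s_0$ we have $(z_s^*)^2\le C\log(en/s)$. Hence $f_I^2$, for a uniform index $I$, has subexponential norm at most $C$. Bernstein's inequality remains valid for sampling without replacement [30]. So the sampled row set $\Omega$ satisfies

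$$\Big|\frac1m\sum_{i\in\Omega}f_i^2-|f|_2^2\Big|\le C\sqrt{p/m},$$

except with probability $2e^{-p}$. The entries of $g$ change either average by at most $Cp/m$.

Take $p=c\beta^2m$. If this is less than one, the stated bound is trivial. ∎

## Appendix D. Proof of Theorem 5.1

**Privacy and cost.** Clipping ensures that $\|\hat y\|_\infty\le B$. The index $I$ is independent of $x$, and each value of $S$ has conditional probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. This proves $\epsilon$-LDP for every realization of the frame.

The message has $\log_2N+1<\log_2d+3$ bits. The expected number of iterations is $1/(1-\eta)<8$, and each uses six Hadamard transforms.

**Unbiasedness.** Suppose that $W$ is good and $\|x_j\|_2\le\eta^jR$. At most $\delta_*n$ entries of $Vx_j$ are clipped. Since $x_{j+1}=V^\top(Vx_j-y_j)$, Corollary 3.2 gives $\|x_{j+1}\|_2\le\eta^{j+1}R$.

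Continuing the iteration indefinitely thus yields $x=\sum_{j\ge0}V^\top y_j$. Hence $\mathbb E\hat x=V^\top\mathbb E\hat y=x$.

**Error.** The squared norms of the rows of $V$ sum to $d$. Therefore

$$\mathbb E\|\hat x-x\|_2^2\le\mathbb E\|\hat x\|_2^2=dNB^2\coth^2(\epsilon/2)=\frac{2dR^2\coth^2(\epsilon/2)}{\delta_*(1-\eta)^2}\le\frac{CdR^2}{\min\{1,\epsilon^2\}}.\qquad∎$$
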